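# On the existence of strongly consistent estimators of extreme conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of a conditional quantile is strongly consistent if the exceedance probability $\alpha_n$ does not tend to zero too fast. We determine how fast it may tend to zero for an arbitrary estimator. The loss is the relative error on the exceedance probability, uniformly on a compact set. The models have a bounded design density with a known positive lower bound near that set, obey a known Lipschitz bound in the covariate, and satisfy a uniform first-order domain of attraction condition. A series built from $(\alpha_n)$ separates three regimes. In the first a kernel estimator is strongly consistent on the class, and in the last no estimator is. In the critical regime between them, the kernel estimator fails for all deterministic bandwidths tending to zero, and a strongly consistent estimator exists if and only if the class contains no extreme-value index below $-1/2$. Without covariate, the level $\alpha_n=\ln\ln n/n$ is critical.

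## 1 Introduction

A conditional quantile of $Y$ given $X=x\in\mathbb R^d$ can be estimated by inverting a kernel estimator of the conditional survival function. When the exceedance probability $\alpha_n$ tends to zero, the limit distribution of this estimator is given in [2, 3]. Girard and Louhichi [8] bound its relative error almost surely. In their conditional Pareto and exponential examples, the bandwidth has to satisfy $h_n\ln\alpha_n\to0$ and $nh_n^d\alpha_n/\ln(1/\alpha_n)\to\infty$. This restricts the level to $n\alpha_n/\ln^{d+1}(1/\alpha_n)\to\infty$. We ask how far such restrictions can be relaxed by any estimator.

The almost sure theory has mostly dealt with specified statistics. Without covariate, and for regular sequences, Kiefer [12] showed that the relative error of the uniform empirical quantile vanishes almost surely when $n\alpha_n/\ln\ln n\to\infty$, and not when this ratio has a finite limit. Functional laws at the boundary are given in [6]. The same threshold on the number of order statistics governs the Hill estimator [5], and uniform strong consistency of a conditional tail-index estimator is proved in [9]. De Valk [4] reaches levels far below $1/n$ almost surely, under a different tail model and for a weaker loss, the relative error on $\ln\alpha_n$. Lower bounds over families of estimators include the minimax bounds of [15] and the large deviation bounds of [11] for the tail index. To our knowledge, it was not known, even without covariate, whether extreme-value extrapolation can pass Kiefer's threshold on a whole domain of attraction.

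We give a necessary and sufficient condition, valid for every sequence $\alpha_n\to0$. The classes considered are defined by a known Lipschitz bound in $x$ and a first-order tail condition. For the class containing the examples of [8], and uniformly on a ball, strong consistency is possible if and only if

$$\liminf_{n\to\infty}\frac{n\alpha_n}{\ln^d(1/\alpha_n)\,\ln\ln(1/\alpha_n)}>0,$$

whereas a kernel estimator needs this ratio to tend to infinity. Extrapolation therefore gains the boundary case and nothing more. For short tails, the gain persists down to the extreme-value index $-1/2$, included. Below this value, the range of levels permitted by the bandwidth conditions of [8] cannot be enlarged.

Several ingredients are borrowed. Our estimator combines the three-quantile fit of Pickands [16] with the rule of intersecting confidence intervals [10, 14]. The lower bounds start with a category argument, in the spirit of [13]. They continue with a change of measure on disjoint events, as in the proof in [1] of Farrell's bound for sequential tests [7]. The value $-1/2$ is familiar from likelihood inference on endpoints [17, 18].

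Section 2 states the results and Section 3 makes them explicit on examples. Section 4 contains the proofs, except for those of the lemmas, which are in the Appendix.

## 2 Main results

Let $(X_l,Y_l)_{l\ge1}$ be i.i.d. in $\mathbb R^d\times\mathbb R$. We fix a nonempty compact set $S$ and the density $g$ of $X$, with $g\le g_+$ everywhere and $g\ge g_->0$ on a neighbourhood of $S$. A *model* is a family of conditional survival functions $\bar F(\cdot|x)$. We write $q(\alpha|x)$ for the quantile exceeded with probability $\alpha$, and $V(t|x)=q(e^{-t}|x)$.

Fix $L>0$ and $\beta\ge0$, and put

$$b(t)=\begin{cases}1/(1+t)&\text{if }\beta=0,\\ e^{-\beta t}&\text{if }\beta>0,\end{cases}\qquad\qquad D_\gamma(s)=\int_0^se^{\gamma v}\,dv .$$

We use three assumptions.

$(\mathscr A_1)$ For every $x$, $V(\cdot|x)$ is continuous and strictly increasing on $(0,\infty)$.

$(\mathscr A_2)$ For all large $t$, all $x\in S$ and all $u$ with $L\|u-x\|\le b(t)$,
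$$\big|\ln\bar F(V(t|x)|u)+t\big|\le L\|u-x\|/b(t).$$

$(\mathscr A_3)$ There are a bounded function $\gamma:S\to[-\beta,\infty)$ and numbers $a(t|x)>0$ such that, uniformly for $x\in S$ and $s$ in compact sets,
$$\frac{V(t+s|x)-V(t|x)}{a(t|x)}\to D_{\gamma(x)}(s)\quad\text{as }t\to\infty .$$

Assumption $(\mathscr A_2)$ makes the smoothing bias at level $e^{-t}$ of order $h/b(t)$. Assumption $(\mathscr A_3)$ is the domain of attraction condition with index $\gamma(x)$. Let $\mathscr P_\beta$ be the class of models satisfying $(\mathscr A_1)$ and $(\mathscr A_2)$, and $\mathscr E_\beta$ the subclass that also satisfies $(\mathscr A_3)$.

Let $(\alpha_n)$ be any sequence in $(0,1)$ tending to zero, and $t_n=\ln(1/\alpha_n)$. An *estimator* gives, for each $n$ and $x\in S$, a measurable function $\tilde q_n(x)$ of the first $n$ observations. Its error is

$$\Delta_n=\sup_{x\in S}\left|\ln\frac{\bar F(\tilde q_n(x)|x)}{\alpha_n}\right|.$$

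For $0<\eta<t_n$, the inequality $\Delta_n\le\eta$ means that $V(t_n-\eta|x)\le\tilde q_n(x)\le V(t_n+\eta|x)$ on $S$. The estimator is *strongly consistent on a class* if $\Delta_n\to0$ almost surely under each model of the class. No uniformity over the class is required.

Let $K$ be a continuous probability density supported in the unit ball, and $\kappa=\|K\|_\infty$. For a bandwidth $h$, set

$$\bar F_n(y|x)=\frac{\sum_{l\le n}K((x-X_l)/h)\mathbf 1_{Y_l>y}}{\sum_{l\le n}K((x-X_l)/h)},\qquad \hat q_n(\alpha|x)=\inf\{y:\bar F_n(y|x)\le\alpha\},$$

with $\hat q_n=0$ if the denominator vanishes. A *kernel estimator* is $\hat q_n(\alpha_n|\cdot)$ with such a kernel and deterministic bandwidths $h_n\to0$. The case $d=0$ is allowed throughout: $\mathbb R^0$ is a single point, $g=K=1$, and $\hat q_n$ is the empirical quantile.

To state the criterion, group the sample sizes by level. Let $J_j=\{n:j\le t_n<j+1\}$, and let $\mathscr J$ be the set of integers $j\ge1$ with $J_j\ne\emptyset$. For $j\in\mathscr J$, put

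$$n_j=\min J_j,\qquad k_j=n_je^{-j}b(j)^d .$$

Thus $k_j$ is the order of the number of usable exceedances when the level $e^{-j}$ is first requested. Let $N(r)$ be the least number of closed balls of radius $r$, centred in $S$, that cover $S$. Define

$$\Sigma(c)=\sum_{j\in\mathscr J}N(b(j))\,e^{-ck_j},\qquad c^*=\inf\{c>0:\Sigma(c)<\infty\}\in[0,\infty].$$

**Theorem 1** *Let $\beta\ge0$.*

*(i) If $c^*=0$, some kernel estimator is strongly consistent on $\mathscr P_\beta$, hence on $\mathscr E_\beta$.*

*(ii) If $0<c^*<\infty$, a strongly consistent estimator on $\mathscr E_\beta$ exists if and only if $\beta\le1/2$.*

*(iii) If $c^*=\infty$, then for every estimator and every $\gamma\ge-\beta$ there is a model in $\mathscr E_\beta$, with constant index $\gamma$, under which $\limsup\Delta_n=\infty$ almost surely.*

The estimator in (ii) is explicit. It uses $\beta$, $L$, $g_-$ and a number $c>c^*$. It needs no knowledge of $\gamma(\cdot)$ or of the speed of convergence in $(\mathscr A_3)$. The negative statements hold even if $g$ and the index are known.

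The next result shows that success in the critical regime needs the tail assumption, is out of reach of kernel estimators, and comes without a rate.

**Proposition 1** *Let $\beta\ge0$ and suppose that $c^*>0$.*

*(i) No estimator is strongly consistent on $\mathscr P_\beta$.*

*(ii) No kernel estimator is strongly consistent on $\mathscr E_\beta$.*

*(iii) For every estimator and every positive sequence $\delta_n\to0$, there is a model in $\mathscr E_\beta$ under which $\limsup\Delta_n/\delta_n=\infty$ almost surely.*

## 3 Examples

The examples of [8] are $\bar F(y|x)=y^{-\theta(x)}$, $y\ge1$, and $\bar F(y|x)=e^{-\theta(x)y}$, $y\ge0$, with $\theta\ge\theta_{\min}>0$ Lipschitz. In both, the left side of $(\mathscr A_2)$ equals $t|\theta(u)-\theta(x)|/\theta(x)$. They belong to $\mathscr E_0$ when $\mathrm{Lip}(\theta)\le L\theta_{\min}$. The convergence $\Delta_n\to0$ means $\tilde q_n/q\to1$ in the first case and $\tilde q_n-q\to0$ in the second. The necessity statements below concern the class $\mathscr E_0$, not these two exact families.

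**Corollary 1** *Let $\beta=0$, $d\ge1$ and $\rho_n=n\alpha_n/(t_n^d\ln t_n)$. Suppose that $S$ has an interior point. Some estimator is strongly consistent on $\mathscr E_0$ if and only if $\liminf\rho_n>0$, and some kernel estimator is so if and only if $\rho_n\to\infty$. The same holds for every $S$, in particular a single point, if $\alpha_{n+1}/\alpha_n\to1$ and $\rho_n$ has a limit in $[0,\infty]$.*

Short tails are illustrated by the frontier model

$$\bar F(y|x)=(f(x)-y)^{1/\beta},\qquad f(x)-1\le y\le f(x), \tag{1}$$

whose index is $-\beta$. The left side of $(\mathscr A_2)$ is now $\beta^{-1}|\ln(1+(f(u)-f(x))/b(t))|$. Hence (1) belongs to $\mathscr E_\beta$ when $2\max(1,1/\beta)\,\mathrm{Lip}(f)\le L$.

**Corollary 2** *Let $\beta>0$, $d\ge1$ and $\rho_n=n\alpha_n^{1+d\beta}/t_n$. Suppose that $S$ has an interior point. A necessary and sufficient condition for the existence of a strongly consistent estimator on $\mathscr E_\beta$ is $\liminf\rho_n>0$ when $\beta\le1/2$, and $\rho_n\to\infty$ when $\beta>1/2$.*

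Condition (5) of [8] can be met with $h_n=o(\alpha_n^\beta)$ exactly when $\rho_n\to\infty$. For $\beta>1/2$, it thus describes the largest possible range of levels.

Finally, consider a real sample whose quantile function is continuous and strictly increasing.

**Corollary 3** *Let $d=0$.*

*(i) Suppose that $n\alpha_n/\ln\ln n\to\rho\in(0,\infty)$. A single estimator is strongly consistent for all such laws in the domains of attraction with index $\gamma\ge-1/2$. For each $\gamma<-1/2$, no estimator is strongly consistent for all such laws with index $\gamma$.*

*(ii) Suppose that $n\alpha_n=o(\ln\ln n)$ and $\alpha_{n+1}/\alpha_n\to1$. For every estimator and every $\gamma\in\mathbb R$, some such law with index $\gamma$ gives $\limsup\Delta_n=\infty$ almost surely.*

## 4 Proofs

Under $(\mathscr A_1)$, the variables $U_l=\bar F(Y_l|X_l)$ are uniform on $(0,1)$ and independent of the $X_l$. We repeatedly use the fact that, for fixed $W>0$, the ratio $N(Wr)/N(r)$ lies between two positive constants depending only on $W$ and $d$.

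### 4.1 Proof of Theorem 1: the estimators

Fix $\varepsilon\in(0,1/2]$ and an integer $m\ge0$. For $n\in J_j$, take $h=\varepsilon b(j)$. For $0\le i\le m$ and $\sigma=\pm1$, let

$$\xi_{i,\sigma,\alpha}(u)=\sigma2^{-i}\left(\mathbf 1_{u\le(4^i+\sigma\varepsilon2^i)\alpha}-4^i\alpha\right).$$

Given $n\in J_j$, $x\in S$ and $t\in[j-1,j+2]$, call the index $i$ *good* at $(n,x,t)$ if

$$\sum_{l\le n}K((x-X_l)/h)\,\xi_{i,\sigma,e^{-t}}(U_l)>0\quad\text{for both signs }\sigma,$$

and *bad* otherwise. Put $c_0=g_-/(1000\kappa)$ and $\Lambda=2+3e^{3\beta}L$.

**Lemma 1** *Let $p\ge1$ be an integer. There is a constant $C$, independent of $j$ and of the model, such that the following holds for large $j\in\mathscr J$. Outside an event of probability at most*
$$C\,N(b(j))\exp(-c_0\,p\,\varepsilon^{d+2}k_j),$$
*fewer than $p$ indices are bad at each $(n,x,t)\in J_j\times S\times[j-1,j+2]$.*

**Lemma 2** *Consider a model in $\mathscr P_\beta$ and let $\varepsilon\le1/\Lambda$. For $j$ beyond a threshold depending only on $m$ and the model, each index $i$ that is good at $(n,x,t)$ satisfies*
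$$\hat q_n(4^ie^{-t}|x)=V(t-i\ln4+e_i|x),\qquad|e_i|\le\Lambda\varepsilon\,4^{-i\min(\beta,1/2)} .$$

**Part (i).** Apply Lemma 1 with $m=0$, $p=1$ and $\varepsilon=1/(\Lambda\nu)$, for $\nu=1,2,\dots$. Since $c^*=0$, the exceptional probabilities are summable in $j$ for each $\nu$. Choose $j_1<j_2<\cdots$ such that their sum over $j\ge j_\nu$ is at most $2^{-\nu}$. Take $h_n=b(j)/(\Lambda\nu)$ when $n\in J_j$ and $j_\nu\le j<j_{\nu+1}$. By the Borel–Cantelli lemma and Lemma 2, almost surely $\Delta_n\le1/\nu$ for all these $n$ once $\nu$ is large.

**Part (ii) for $\beta\le1/2$.** Define

$$\Phi(v_1,v_2,v_3)=v_1+\frac{(v_1-v_2)^2}{v_2-v_3},$$

with $\Phi=v_1$ if $v_2=v_3$. This map commutes with increasing affine transformations. It extrapolates generalized Pareto quantiles exactly, and its stability does not depend on the length $T$ of the step.

**Lemma 3** *Let $\gamma\ge-1/2$, $\gamma_-=\max(-\gamma,0)$, $T\ge1$ and $0<\eta\le1/100$. Suppose that $v_r=D_\gamma(-rT+e_r)$ with $|e_r|\le\eta e^{-r\gamma_-T}$, for $r=1,2,3$. Then*
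$$D_\gamma(-50\eta)\le\Phi(v_1,v_2,v_3)\le D_\gamma(50\eta).$$

Fix $c>c^*$. For $\nu\ge1$, set

$$\varepsilon=\frac1{200\Lambda\nu},\qquad p=\left\lceil\frac{c}{c_0\varepsilon^{d+2}}\right\rceil,\qquad m=3(6p+1).$$

For $n\in J_j$, using the bandwidth $\varepsilon b(j)$, let

$$Q_{n,\nu}(t|x)=\operatorname*{median}_{1\le i\le6p+1}\ \Phi\big(\hat q_n(4^{i}e^{-t}|x),\ \hat q_n(4^{2i}e^{-t}|x),\ \hat q_n(4^{3i}e^{-t}|x)\big).$$

We claim that for each model in $\mathscr E_\beta$ and each fixed $\nu$, almost surely for all large $j$,

$$V(t-1/\nu|x)\le Q_{n,\nu}(t|x)\le V(t+1/\nu|x)\quad\text{on }J_j\times S\times[j-1,j+2]. \tag{2}$$

Since $\Sigma(c)<\infty$, Lemma 1 and the Borel–Cantelli lemma show that eventually fewer than $p$ indices are bad at each $(n,x,t)$. A bad index belongs to at most three of the triples $(i,2i,3i)$. More than half of the triples are therefore entirely good, and it suffices to prove the bounds (2) for the value of $\Phi$ on such a triple.

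Let $T=i\ln4$. By Lemma 2, the three arguments are $V(t-rT+e_r|x)$ with

$$|e_r|\le\Lambda\varepsilon e^{-r\beta T}\le\Lambda\varepsilon e^{-r\gamma(x)_-T}.$$

Put $\zeta=\Lambda\varepsilon2^{-m}$. As $\gamma(\cdot)$ is bounded, $(\mathscr A_3)$ gives, for large $t$, all $x\in S$ and $|s|\le m\ln4+1$,

$$D_{\gamma(x)}(s-\zeta)\le\frac{V(t+s|x)-V(t|x)}{a(t|x)}\le D_{\gamma(x)}(s+\zeta). \tag{3}$$

Since $e^{-r\gamma(x)_-T}\ge2^{-m}$, the normalized arguments satisfy the hypothesis of Lemma 3 with $\eta=2\Lambda\varepsilon=1/(100\nu)$. The normalized value of $\Phi$ thus lies between $D_{\gamma(x)}(-1/(2\nu))$ and $D_{\gamma(x)}(1/(2\nu))$. A second use of (3), with $s=\pm1/\nu$, proves (2).

It remains to let $\nu$ grow at a speed chosen by the data. Define

$$I_{n,\nu}(x)=\big[\,Q_{n,\nu}(t_n-1/\nu|x),\ Q_{n,\nu}(t_n+1/\nu|x)\,\big].$$

This interval is taken to be empty if its endpoints are in the wrong order or involve a level outside $(0,1)$. Let $\hat\nu$ be the largest $\nu\le n$ for which $I_{n,1}(x)\cap\dots\cap I_{n,\nu}(x)$ is nonempty. Let $\tilde q_n(x)$ be the midpoint of this intersection, or $0$ if $I_{n,1}(x)$ is empty.

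Fix $\nu$. By (2), almost surely for large $n$ and all $x\in S$, the first $\nu$ intervals contain $V(t_n|x)$. Hence $\hat\nu\ge\nu$ and

$$\tilde q_n(x)\in I_{n,\nu}(x)\subset[V(t_n-2/\nu|x),V(t_n+2/\nu|x)].$$

So $\limsup\Delta_n\le2/\nu$ almost surely, for every $\nu$. ■

### 4.2 Proof of Theorem 1: the lower bounds

Fix an estimator and a countable dense subset $S_0$ of $S$. Let $\Delta_n^0\le\Delta_n$ be the error with the supremum restricted to $S_0$. Write KL for the Kullback–Leibler divergence.

Consider models satisfying $(\mathscr A_1)$, indexed by the points $f$ of a complete metric space. We call them a *continuous family* if the law $P_f$ of $(X,Y)$ is continuous in $f$ for total variation, and each $V_f(t|x)$ is continuous in $f$. Given tolerances $\eta=(\eta_n)$ with $0<\eta_n<t_n$ for $n\ge n'$, and given $\pi>0$, put

$$R_f(n,x)=[V_f(t_n-\eta_n|x),\,V_f(t_n+\eta_n|x)],$$

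$$G(\eta,\pi,n')=\Big\{f:\ \mathbb P_f\big(\tilde q_n(x)\in R_f(n,x)\text{ for all }n\ge n',\ x\in S_0\big)\ge\pi\Big\}.$$

A number $\eta$ stands for a constant sequence.

**Lemma 4** *Consider a continuous family.*

*(a) The set $G(\eta,\pi,n')$ is closed.*

*(b) Let $j$ range over a subset of $\mathscr J$ on which $n_j\ge n'$, and $z$ over finite sets $S_j$. Let $f_{j,z}\in G(\eta,\pi,n')$ satisfy $n_j\mathrm{KL}(P_{f_{j,z}},P_{f_0})\le Ak_j$ for some $f_0$ and $A$. Suppose that whenever $(j,z)\ne(j',z')$, there is $x\in S_0$ with $R_{f_{j,z}}(n_j,x)\cap R_{f_{j',z'}}(n_j,x)=\emptyset$. Then $\sum_j|S_j|e^{-Ak_j/\pi}<\infty$.*

**Perturbations of the level.** Fix $\gamma\ge-\beta$. Let $\mathscr F$ be the set of functions $f:[0,\infty)\times\mathbb R^d\to\mathbb R$ with jointly continuous derivative $\dot f=\partial f/\partial t$ such that

$$f(0,x)=0,\qquad|\dot f|\le\tfrac12,\qquad|f(t,x)-f(t,u)|\le\frac{L\|x-u\|}{2b(t)} .$$

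Let $\mathscr F_0$ be the subset on which $\sup_x|\dot f(t,x)|\to0$ as $t\to\infty$. Equip $\mathscr F$ with the metric $\sup_{t,x}|\dot f_1-\dot f_2|/(1+t)$, and $\mathscr F_0$ with the metric $\sup_{t,x}|\dot f_1-\dot f_2|$. The associated models are

$$V_f(t|x)=D_\gamma(t+f(t,x)).$$

**Lemma 5** *The space $\mathscr F$ indexes a continuous family in $\mathscr P_\beta$, and $\mathscr F_0$ a continuous family in $\mathscr E_\beta$ with index $\gamma$. In both spaces, the functions that vanish identically for large $t$ are dense.*

Let $f_0\in\mathscr F$ vanish for large $t$. Let $\eta>0$, and let $M\ge\max(1+\eta,6\eta)$ be an integer. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-3,3)$, with $|\chi'|\le1$. Put $W=12\eta e^{3\beta M}/L$ and, for $z\in S_0$,

$$f_{j,z}=f_0+\varphi_{j,z},\qquad\varphi_{j,z}(t,x)=3\eta\,\chi\Big(\frac{t-j}M\Big)\Big(1-\frac{\|x-z\|}{Wb(j)}\Big)_+ .$$

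For large $j$, the two summands have disjoint supports in $t$, and $b(j-3M)\le2e^{3\beta M}b(j)$. Hence $f_{j,z}\in\mathscr F_0$. Its distance to $f_0$ is at most $3\eta/M$ in $\mathscr F_0$. In $\mathscr F$, this distance tends to zero as $j\to\infty$, uniformly in $z$.

We claim that, if $G(\eta,\pi,n')$ contains $f_{j,z}$ for all large $j$ and all $z\in S_0$, then

$$c^*\le A(\eta,M)/\pi,\qquad\text{where }A(\eta,M)=9\eta^2e^{3M}g_+(2W)^d . \tag{4}$$

To bound the divergence, fix $x$ and write $\varphi=\varphi_{j,z}(\cdot,x)$. The conditional laws of $D_\gamma^{-1}(Y)$ under $f_{j,z}$ and $f_0$ agree outside $[j-3M,j+3M]$. On this interval, their densities at the point $t+\varphi(t)$ are $e^{-t}/(1+\dot\varphi(t))$ and $e^{-t-\varphi(t)}$. After an integration by parts, their divergence is

$$\int e^{-t}\big(\varphi-\ln(1+\dot\varphi)\big)dt=\int e^{-t}\big(\dot\varphi-\ln(1+\dot\varphi)\big)dt\le\int e^{-t}\dot\varphi^2\,dt\le9\eta^2e^{3M-j}.$$

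It vanishes if $\|x-z\|\ge Wb(j)$. Integration in $x$ gives $n_j\mathrm{KL}(P_{f_{j,z}},P_{f_0})\le A(\eta,M)k_j$.

To check separation, let $S_j$ be a maximal subset of $S_0$ with mutual distances at least $Wb(j)$, so that $|S_j|\ge N(Wb(j))$. Restrict $j$ to the large elements of one residue class modulo $4M$, and $z$ to $S_j$. For $|t-t_{n_j}|\le\eta$, we have $f_{j,z}(t,z)=3\eta$, while $f_{j',z'}(t,z)=0$ for every other pair $(j',z')$. The corresponding intervals at $(n_j,z)$ are thus disjoint. Lemma 4(b), applied to each residue class, gives $\Sigma(A(\eta,M)/\pi)<\infty$, which proves (4).

**Part (iii).** Suppose that, for every $f\in\mathscr F_0$, $\limsup\Delta_n^0<\infty$ with positive probability. The countably many closed sets $G(r,1/r,n')$, with $r$ and $n'$ integers, then cover $\mathscr F_0$. By Baire's theorem one of them contains a ball. By Lemma 5, its centre $f_0$ may be taken to vanish for large $t$. Take $\eta=r$, and $M$ so large that $3\eta/M$ is less than the radius. Then (4) gives $c^*<\infty$, contrary to the hypothesis.

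**Part (ii) for $\beta>1/2$.** Here we perturb the endpoint. Let $Z$ be independent of $X$, with the Gamma distribution of shape $1/\beta<2$ and unit scale. Consider the models $Y=f(X)-Z$.

**Lemma 6** *There are positive constants $\lambda,C_1,C_2$, depending only on $\beta$ and $L$, with the following properties.*

*(a) The bounded $\lambda$-Lipschitz functions $f$, with the uniform metric, index a continuous family in $\mathscr E_\beta$ with index $-\beta$.*

*(b) For $\eta\le1$ and large $j$, $R_f(n_j,x)$ is the translate by $f(x)$ of an interval that does not depend on $f$ and has length at most $C_1\eta b(j)$.*

*(c) $\mathrm{KL}(Z+s,Z)\le C_2s^{1/\beta}$ for $0\le s\le1$.*

Suppose that the estimator is strongly consistent on this family, and fix $0<c<c^*$. There is $x^*\in S$ such that $\Sigma(c)$ still diverges when $S$ is replaced by its intersection with any open ball $B(x^*,\tau)$. Otherwise, compactness and the subadditivity of covering numbers would give $\Sigma(c)<\infty$.

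Choose $\eta\le1$ so small that $\delta=3C_1\eta$ satisfies

$$A:=g_+C_2(2\delta/\lambda)^d\delta^{1/\beta}\le c/2 .$$

The closed sets $G(\eta,1/2,n')$ cover the family, so one of them has an interior point $f$. Let $\Pi$ be the projection onto the closed ball of centre $0$ and radius $2\tau$, and put

$$f_0(x)=f\big(x-\Pi(x-x^*)\big).$$

The inner map is $1$-Lipschitz and moves points by at most $2\tau$. For small $\tau$, the function $f_0$ is therefore also an interior point, and it is constant on $B(x^*,2\tau)$.

Let $S_j$ be a maximal subset of $S_0\cap B(x^*,\tau)$ with mutual distances at least $\delta b(j)/\lambda$. For $z\in S_j$, put

$$f_{j,z}(x)=f_0(x)-\big(\delta b(j)-\lambda\|x-z\|\big)_+ .$$

For large $j$, the cone is supported inside the ball where $f_0$ is constant. So $f_{j,z}$ is $\lambda$-Lipschitz and belongs to $G(\eta,1/2,n')$. Since $b(j)^{1/\beta}=e^{-j}$, Lemma 6(c) gives $n_j\mathrm{KL}(P_{f_{j,z}},P_{f_0})\le Ak_j$.

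Restrict $j$ to one parity. Distinct values of $b(j)$ then differ by a factor at least $e^{2\beta}>2$. If $(j,z)\ne(j',z')$, the functions $f_{j,z}$ and $f_{j',z'}$ differ, at the centre of the larger cone (of either cone if $j=j'$), by at least

$$\tfrac12\delta\max(b(j),b(j'))>C_1\eta b(j).$$

By Lemma 6(b), the separation condition of Lemma 4(b) holds. Adding the two parities gives $\sum_j|S_j|e^{-ck_j}<\infty$. This contradicts the choice of $x^*$. ■

### 4.3 Proof of Proposition 1

**Part (i).** Suppose that an estimator is strongly consistent on $\mathscr P_\beta$, and let $\eta\le1/3$. The sets $G(\eta,1/2,n')$ cover $\mathscr F$. One of them contains a ball whose centre $f_0$ vanishes for large $t$. With $M=2$, this ball contains $f_{j,z}$ for large $j$. So (4) gives $c^*\le2A(\eta,2)$, and letting $\eta\to0$ yields $c^*=0$.

**Part (ii).** Suppose that a kernel estimator is strongly consistent on $\mathscr E_\beta$. We show that it is so on $\mathscr P_\beta$, which contradicts (i). By Theorem 1(iii), $c^*<\infty$. Hence $k_j\to\infty$ and $n\alpha_nb(t_n)^d\to\infty$.

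We first show that $h_n=o(b(t_n))$ if $d\ge1$. Fix $x_0\in S$ and a small $\lambda>0$. If $\beta=0$, take the exponential model with $1/\theta(x)=1+\lambda\min(1,\|x-x_0\|)$. If $\beta>0$, take (1) with $f(x)=\lambda\|x-x_0\|$. The model lies in $\mathscr E_\beta$, and there is $c_1>0$ such that, for large $t$ and all $u$,

$$\bar F(V(t|x_0)|u)\ge e^{-t}\big(1+c_1\min(1,\|u-x_0\|/b(t))\big).$$

Suppose that $h_n\ge\varepsilon b(t_n)$ along a subsequence. For $\eta>0$, write

$$K_n=K((x_0-X)/h_n),\qquad p_n=\mathbb E\big[K_n\mathbf 1_{Y>V(t_n+\eta|x_0)}\big],\qquad\mu_n=\alpha_n\mathbb EK_n .$$

Along the subsequence, $p_n\ge e^{-\eta}(1+c_2)\mu_n$ for large $n$, where

$$c_2=c_1\frac{g_-}{g_+}\int K(v)\min(1,\varepsilon\|v\|)\,dv>0 .$$

Fix $\eta<\ln(1+c_2)$. The variable $K_n(\mathbf 1_{Y>V(t_n+\eta|x_0)}-\alpha_n)$ has mean at least a fixed positive multiple of $p_n$, and second moment at most $2\kappa p_n$. Moreover $np_n\ge g_-n\alpha_nh_n^d\to\infty$. By Chebyshev's inequality, $\hat q_n(\alpha_n|x_0)\ge V(t_n+\eta|x_0)$ with probability tending to one. This contradicts consistency, so $h_n=o(b(t_n))$.

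Now take any model in $\mathscr P_\beta$ and put $E_l=-\ln U_l$. The pairs $(X_l,E_l)$ follow the model $V(t|x)=t$, which lies in $\mathscr E_\beta$. Their kernel quantile is therefore $t_n+o(1)$ almost surely, uniformly on $S$. Let $\eta\le1/2$. By $(\mathscr A_2)$, for large $n$, $x\in S$, $|t-t_n|\le1$ and $\|X_l-x\|\le h_n$,

$$E_l>t+\eta\ \Longrightarrow\ Y_l>V(t|x)\ \Longrightarrow\ E_l>t-\eta .$$

Taking $t=t_n\pm2\eta$ gives $\limsup\Delta_n\le2\eta$ almost surely, as required.

**Part (iii).** If the assertion fails, the sets $G((r\delta_n),1/r,n')$ cover $\mathscr F_0$. One of them contains a ball whose centre $f_0$ vanishes for large $t$. As $\delta_n\to0$, for each $\eta>0$ this same ball is contained in some $G(\eta,1/r,n'')$. For all small $\eta$, (4) applies with $M=2$ and gives $c^*\le rA(\eta,2)$. Hence $c^*=0$. ■

### 4.4 Proofs of corollaries

**Proof of Corollaries 1 and 2.** If $S$ has an interior point, then $N(b(j))\asymp b(j)^{-d}$, and in both corollaries

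$$\min_{n\in J_j}\rho_n\asymp\frac{k_j}{\ln N(b(j))}.$$

Let $\ell$ be the lower limit of the right side along $\mathscr J$. If $\Sigma(c)<\infty$, its terms tend to zero, so $c\ell\ge1$. If $c\ell>3$, then $\Sigma(c)<\infty$ because $\sum_jN(b(j))^{-2}<\infty$. Hence $c^*=0$ if and only if $\rho_n\to\infty$, and $c^*<\infty$ if and only if $\liminf\rho_n>0$.

For the last assertion of Corollary 1, note that $\mathscr J$ contains all large integers, that $1\le N(b(j))=O(j^d)$, and that $k_j\asymp\rho_{n_j}\ln j$. So $c^*$ is infinite, positive and finite, or zero, according as $\lim\rho_n$ is zero, positive and finite, or infinite. Theorem 1 and Proposition 1(ii) give the conclusions. ■

**Proof of Corollary 3.** Here $N\equiv1$, $(\mathscr A_2)$ is void, and $\mathscr J$ contains all large integers. In case (i), $k_j\asymp\ln j$, so $0<c^*<\infty$. Apply Theorem 1(ii) with $\beta=1/2$. For $\gamma<-1/2$, apply its negative part with $\beta=-\gamma$, whose proof uses only laws of index $-\beta$. In case (ii), $k_j=o(\ln j)$, so $c^*=\infty$ and Theorem 1(iii) applies. ■

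## Appendix: proof of auxiliary results

**Proof of Lemma 1.** Fix a set $I$ of $p$ indices and signs $(\sigma_i)_{i\in I}$. There are at most $3^{m+1}$ choices. Put $\xi_\alpha=\sum_{i\in I}\xi_{i,\sigma_i,\alpha}$. For $\alpha\le e^{1-j}$ and $j$ large, we have $|\xi_\alpha|\le2$, $\mathbb E\xi_\alpha(U)=p\varepsilon\alpha$ and

$$\operatorname{Var}\xi_\alpha(U)\le\mathbb E\Big(\sum_{i\in I}2^{-i}\mathbf 1_{U\le2\cdot4^i\alpha}\Big)^2=2\alpha\sum_{i,i'\in I}2^{-|i-i'|}\le6p\alpha .$$

Hence $\mathbb E\xi_\alpha(U)^2\le7p\alpha$ for large $j$.

For $z\in S$ and $\alpha'\in[e^{-j-2},e^{1-j}]$, let

$$\psi_0=K((z-X)/h)\,\xi_{\alpha'}(U),\qquad\mu=\alpha'\,\mathbb EK((z-X)/h)\ge g_-\alpha'h^d .$$

Then $\mathbb E\psi_0=p\varepsilon\mu$ and $\mathbb E\psi_0^2\le7\kappa p\mu$.

For $\tau\in(0,1)$, consider the cell of pairs $(x,\alpha)$ with $\|x-z\|\le\tau h$ and $(1-\tau)\alpha'\le\alpha\le\alpha'$. Let $\omega_K$ be the modulus of continuity of $K$, and $v_i=(4^i+\sigma_i\varepsilon2^i)\alpha'$. On the cell, $K((x-X)/h)\xi_\alpha(U)$ differs from $\psi_0$ by at most

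$$H=\mathbf 1_{\|X-z\|\le2h}\Big(\omega_K(\tau)|\xi_{\alpha'}(U)|+\kappa\sum_{i\in I}\big(\mathbf 1_{(1-\tau)v_i<U\le v_i}+4^i\tau\alpha'\big)\Big).$$

We have $\mathbb EH\le C'(\omega_K(\tau)+\tau)\mu$, with $C'$ depending only on $m,d,\kappa,g_-,g_+$.

The function $\psi=\max(\psi_0-H,-2\kappa)$ lies below all the functions of the cell. It satisfies $|\psi|\le2\kappa$ and $0\le\psi_0-\psi\le H$. We may thus fix $\tau$, independently of $j$, so that

$$\mathbb E\psi\ge p\varepsilon\mu/2,\qquad\mathbb E\psi^2\le8\kappa p\mu .$$

Let $s=\varepsilon/(32\kappa)$. The inequality $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, gives

$$\mathbb Ee^{-s\psi}\le1-\frac{p\varepsilon^2\mu}{128\kappa}.$$

So $\exp(-s\sum_{l\le n}\psi(X_l,U_l))$ is a positive supermartingale. Its maximal inequality, started at $n_j$, yields

$$\mathbb P\Big(\exists n\ge n_j:\ \sum_{l\le n}\psi(X_l,U_l)\le0\Big)\le\exp\Big(-\frac{n_jp\varepsilon^2\mu}{128\kappa}\Big)\le\exp(-c_0p\varepsilon^{d+2}k_j),$$

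because $128e^2<1000$.

If $p$ indices are bad at some $(n,x,t)$, this event occurs for suitable $I$ and signs, and for any cell containing $(x,e^{-t})$. The set $S\times[e^{-j-2},e^{1-j}]$ is covered by $O(N(b(j)))$ cells. A union bound ends the proof. ■

**Proof of Lemma 2.** Put

$$s=t-i\ln4,\qquad\delta=\Lambda\varepsilon4^{-i\min(\beta,1/2)}\le1,\qquad\omega=3e^{3\beta}L\varepsilon4^{-i\beta}.$$

Then $\delta-\omega\ge2\varepsilon2^{-i}$. Since $s\pm\delta\le j+3-i\ln4$, we have $Lh/b(s\pm\delta)\le\omega\le1$. So $(\mathscr A_2)$ applies at $s\pm\delta$ for large $j$. For $\|X_l-x\|\le h$, it gives

$$Y_l>V(s+\delta|x)\ \Longrightarrow\ U_l\le e^{-s-\delta+\omega}\le e^{-s}(1-\varepsilon2^{-i}),$$

$$U_l\le e^{-s}(1+\varepsilon2^{-i})\ \Longrightarrow\ U_l<e^{-s+\delta-\omega}\ \Longrightarrow\ Y_l>V(s-\delta|x).$$

As $i$ is good, it follows that

$$\bar F_n(V(s+\delta|x)|x)<e^{-s}<\bar F_n(V(s-\delta|x)|x).$$

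Hence $\hat q_n(e^{-s}|x)$ lies between $V(s-\delta|x)$ and $V(s+\delta|x)$, and $(\mathscr A_1)$ concludes. ■

**Proof of Lemma 3.** Write $D=D_\gamma$ and $E(s)=\int_0^se^{-\gamma v}dv$, so that $D(s)-D(s')=e^{\gamma s}E(s-s')$. This identity shows that $\Phi=0$ when all $e_r$ vanish. With $\varrho=(v_1-v_2)/(v_2-v_3)>0$, the gradient of $\Phi$ is

$$(1+2\varrho,\ -2\varrho-\varrho^2,\ \varrho^2).$$

Suppose that $\gamma\ge0$. By the signs of the gradient, the extreme values are reached at $(e_1,e_2,e_3)=\pm(\eta,-\eta,\eta)$. Put $E_\pm=E(T\pm2\eta)$. By concavity, $E_+\le2E_-$ and $E_+-E_-\le E(4\eta)\le4\eta$. The maximum is

$$D(3\eta)+e^{3\gamma\eta}(E_+-E_-)E_+/E_-\le D(3\eta)+8\eta e^{3\gamma\eta}\le D(11\eta).$$

The minimum is

$$D(-3\eta)-e^{-3\gamma\eta}(E_+-E_-)E_-/E_+\ge D(-3\eta)-e^{-3\gamma\eta}E(4\eta)=D(-7\eta).$$

Suppose that $-1/2\le\gamma<0$. The mean value theorem gives $|v_r-D(-rT)|\le2\eta$. At the centre of this box, $1\le v_1-v_2\le v_2-v_3$, so $0<\varrho\le2$ throughout the box. Hence $|\Phi|\le(5+8+4)\,2\eta=34\eta$. Finally, $D(50\eta)\ge50\eta e^{-1/4}>34\eta$ and $D(-50\eta)\le-50\eta$. ■

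**Proof of Lemma 4.** (a) Let $f_r\to f$ with $f_r\in G(\eta,\pi,n')$. Fix finitely many pairs $(n,x)$ with $n\ge n'$ and $x\in S_0$. Let $C_f$ be the event that $\tilde q_n(x)\in R_f(n,x)$ for these pairs. The intervals are closed and their endpoints converge, so $\limsup_rC_{f_r}\subset C_f$. By Fatou's lemma and continuity in total variation,

$$\mathbb P_f(C_f)\ge\limsup_r\mathbb P_f(C_{f_r})=\limsup_r\mathbb P_{f_r}(C_{f_r})\ge\pi .$$

Now let the finite set increase to the countable set of all pairs.

(b) Let $B_{j,z}$ be the event that $\tilde q_n(x)\in R_{f_{j,z}}(n,x)$ for all $n'\le n\le n_j$ and $x\in S_0$. These events are pairwise disjoint: if $n_j\le n_{j'}$, then $B_{j,z}$ and $B_{j',z'}$ impose incompatible constraints at time $n_j$.

The event $B_{j,z}$ depends on the first $n_j$ observations and has probability at least $\pi$ under $f_{j,z}$. The data processing inequality gives

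$$Ak_j\ge\pi\ln\frac1{\mathbb P_{f_0}(B_{j,z})}-\ln2 .$$

Therefore

$$1\ge\sum_{j,z}\mathbb P_{f_0}(B_{j,z})\ge2^{-1/\pi}\sum_j|S_j|e^{-Ak_j/\pi}.\qquad■$$

**Proof of Lemma 5.** The defining constraints are preserved by limits in the respective metrics, and both spaces are complete. The map $\Psi_x(t)=t+f(t,x)$ is a bijection of $[0,\infty)$ with derivative in $[1/2,3/2]$, which gives $(\mathscr A_1)$.

We have $\bar F(V_f(t|x)|u)=e^{-t'}$, where $\Psi_u(t')=\Psi_x(t)$. Hence $|t'-t|\le2|f(t,x)-f(t,u)|$, which gives $(\mathscr A_2)$. With $a(t|x)=e^{\gamma\Psi_x(t)}$, the ratio in $(\mathscr A_3)$ equals $D_\gamma(s+f(t+s,x)-f(t,x))$. So $(\mathscr A_3)$ holds on $\mathscr F_0$.

In either metric, convergence implies locally uniform convergence of $\Psi_x$ and $\Psi_x'$. The quantiles and the conditional densities of $D_\gamma^{-1}(Y)$ then converge pointwise. Scheffé's lemma gives convergence in total variation.

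For density, let $0<\tau<1$. Take a compactly supported $C^1$ function $\zeta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/\tau]$, with $|t\zeta'(t)|\le\tau$. Put $f_\tau=(1-\tau)\zeta f$. Since $|f(t,x)|\le t/2$,

$$|\dot f_\tau|\le\tfrac12(1-\tau)(1+\tau),\qquad|\dot f_\tau-\dot f|\le\tau+|\dot f|\,\mathbf 1_{t\ge1/\tau}.$$

So $f_\tau\in\mathscr F_0$, and $f_\tau\to f$ as $\tau\to0$ in the space under consideration. ■

**Proof of Lemma 6.** Put $\theta=1/\beta$. We have $V_f(t|x)=f(x)-w(t)$, where $\mathbb P(Z\le w(t))=e^{-t}$. The behaviour of the Gamma density at $0$ gives

$$-w'(t)\sim\beta\,\Gamma(\theta+1)^\beta e^{-\beta t}\quad\text{as }t\to\infty .$$

This proves (b), and $(\mathscr A_3)$ with index $-\beta$. Assumption $(\mathscr A_1)$ is clear.

Choose $w_1>0$ such that $-w'(s)\ge w_1b(t)$ for large $t$ and $|s-t|\le1$, and put $\lambda=Lw_1$. If $\omega=L\|u-x\|/b(t)\le1$, then $|f(u)-f(x)|\le w_1b(t)\omega$. Consequently

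$$V_f(t-\omega|u)\le V_f(t|x)\le V_f(t+\omega|u),$$

which is $(\mathscr A_2)$. The parameter space is complete, and translation is continuous in $L^1$. This proves (a).

For (c), direct computation gives

$$\mathrm{KL}(Z+s,Z)=s+(1-\theta)\,\mathbb E\ln(1+s/Z).$$

If $\theta=1$, this equals $s$. If $\theta<1$, it is at most

$$s^\theta+\frac{(1-\theta)s^\theta}{\Gamma(\theta)}\int_0^\infty v^{\theta-1}\ln(1+1/v)\,dv,$$

and the integral is finite. If $1<\theta<2$, then $\mathbb E(1/Z)=1/(\theta-1)$, so the divergence equals

$$(\theta-1)\,\mathbb E\Big[\frac sZ-\ln\Big(1+\frac sZ\Big)\Big]\le\frac{(\theta-1)s^\theta}{\Gamma(\theta)}\int_0^\infty v^{\theta-1}\Big(\frac1v-\ln\Big(1+\frac1v\Big)\Big)dv .$$

The last integral converges at $0$ because $\theta>1$. It converges at infinity because $\theta<2$, that is, because $\beta>1/2$. ■

## References

[1] Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.

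[2] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. Bernoulli, 19, 2557–2589.

[3] Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. Test, 20, 311–333.

[4] de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. Extremes, 19, 661–686.

[5] Deheuvels, P., Haeusler, E. and Mason, D.M. (1988). Almost sure convergence of the Hill estimator. Math. Proc. Cambridge Philos. Soc., 104, 371–381.

[6] Deheuvels, P. and Mason, D.M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. Ann. Probab., 18, 1693–1722.

[7] Farrell, R.H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 35, 36–72.

[8] Girard, S. and Louhichi, S. (2015). On the strong consistency of the kernel estimator of extreme conditional quantiles. In Functional Statistics and Applications, Springer.

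[9] Goegebeur, Y., Guillou, A. and Stupfler, G. (2015). Uniform asymptotic properties of a nonparametric regression estimator of conditional tails. Ann. Inst. H. Poincaré Probab. Statist., 51, 1190–1213.

[10] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. Math. Methods Statist., 6, 135–170.

[11] Gösgens, M., van Parys, B.P.G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

[12] Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. Proc. Sixth Berkeley Symp. Math. Statist. Probab., 1, 227–244.

[13] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. Ann. Math. Statist., 31, 140–150.

[14] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 35, 454–466.

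[15] Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. Bernoulli, 20, 979–989.

[16] Pickands, J. (1975). Statistical inference using extreme order statistics. Ann. Statist., 3, 119–131.

[17] Smith, R.L. (1985). Maximum likelihood estimation in a class of nonregular cases. Biometrika, 72, 67–90.

[18] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. Ann. Math. Statist., 43, 113–122.
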